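\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Minimax Separation for Top-$k$ Selection from $m$-wise Partial Rankings under Every Scoring System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the $k$ best of $n$ items from random rankings of $m$-item subsets, in the non-parametric model of Chen, Zhou, Tian and Shen. Their sufficient and necessary conditions on the score separation $\Delta_k$ differ by a factor that depends on the scoring vector and can be exponential in $m$. We close this gap. For all $n$, $m$ and $k$, every scoring vector, every sample size and every error level $\delta\le 1/4$, we determine the minimax separation up to an absolute constant. It is expressed through two linear programs, and it is attained by ranking the items by their average Borda score. The usual cumulative score can require more data by a factor of order $m/\log n$. When $m=o(n)$ and each item is observed $\omega(m^2\log n)$ times, we also find the exact leading constant for every scoring vector. At this threshold the minimax error probability drops from one to zero.
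\end{abstract}

\section{Introduction}

A common way to aggregate rankings of small groups of items is to award points for each position and select the items with the most points. Shah and Wainwright \cite{shah} proved that, for pairwise comparisons and without parametric assumptions, this method finds the top $k$ items under a condition that is optimal up to a constant.

Chen, Zhou, Tian and Shen \cite{czts} extended the analysis to rankings of $m$ items, scored by a vector $\vec\beta$. Let $N$ be the expected number of observed rankings that contain a given item, and let $\Delta_k$ be the difference between the $k$-th and $(k+1)$-th largest expected scores. Theorem 1 of \cite{czts} shows that Borda counting succeeds when $\Delta_k\ge\alpha\sqrt{\log n/N}$ for a large enough constant $\alpha$. Theorem 2 of \cite{czts} shows, if $N$ is not too small, that no method succeeds when $\alpha\le\bar\alpha$. For $m\le n-k+1$, their expression for $\bar\alpha$ satisfies
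\begin{equation}\label{eq:old}
\bar\alpha\le m^{-1/2}e^{-(k-1)(m-2)/(2n)}.
\end{equation}
The two conditions therefore move apart as $m$ grows, exponentially fast if $k$ is proportional to $n$. They also leave open how the difficulty depends on $\vec\beta$.

Finer results are known in special cases. For the plurality vector $(1,0,\dots,0)$, Nguyen \cite{nguyen} gave an upper bound that takes the variance of the scores into account, and a lower bound of the same form on a class of multinomial logit models. Bhattacharyya and Dey \cite{bd} studied the prediction of a single winner from complete ballots. They found the dependence of the sample size on the number of candidates for the classical Borda rule and for approval-type rules. Under the parametric Bradley--Terry--Luce model, Chen, Gao and Zhang \cite{cgz} found the exact threshold for pairwise data.

This paper treats the model of \cite{czts} in full generality. Its contributions are the following.
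\begin{itemize}
\item We define a quantity $\Psi$ by two linear programs, and prove that ranking by average score succeeds once $\Delta_k\ge50\Psi$. This condition is never of larger order than that of \cite{czts}, and its order can be smaller by a power of $m$.
\item We prove that no estimator succeeds at separation $c\Psi$, where $c>0$ is absolute. There is no restriction on $m$, $\vec\beta$ or $N$.
\item For $m=o(n)$ and $N=\omega(m^2\log n)$, we find the threshold up to a factor $1+o(1)$ for every $k$ and $\vec\beta$.
\end{itemize}

Several ingredients have precedents. The fixed total of the scores was used in \cite{bd} to sharpen a union bound for approval-type rules; we use it one position at a time. Fixing $k-1$ winners and hiding the last one is the converse strategy of \cite{shah,czts,nguyen}. Thresholds given by a sum of two square roots of logarithms, and the comparison of extremes behind them, appear in \cite{cgz,bnst}. Averaging scores is standard, and adding an empirical standard error to a mean is familiar from bandit algorithms \cite{ams}.

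Section \ref{sec:setup} describes the model. Section \ref{sec:main} gives the non-asymptotic bounds and evaluates them for common scoring systems, and Section \ref{sec:sharp} gives the exact threshold. Sections \ref{sec:p1}--\ref{sec:p3} contain the proofs, with three auxiliary lemmas proved in the appendix.

\section{Notation and Preliminaries}\label{sec:setup}

Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. Functions of vectors act on each coordinate, and $x^+=\max(x,0)$.

\subsection{Probabilistic ranking collection}

Let $2\le m\le n$. A \emph{model} $M$ assigns to each $m$-subset $\cA$ of $[n]$ an arbitrary distribution on the rankings of $\cA$. There are $r$ rounds, and a \emph{slot} is a pair consisting of a subset and a round. Independently in each slot, a ranking is drawn and is observed with probability $p\in(0,1]$. Put
\[
\rho=\binom{n-1}{m-1},\qquad N=rp\rho .
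\]

\subsection{The Borda counting algorithm}

Fix a non-constant vector $1=\beta_1\ge\dots\ge\beta_m\ge0$. An item in position $j$ of an observed ranking earns $\beta_j$. Let $W_a$ be the total earned by item $a$, and let $Z_a$ be the number of observed rankings containing $a$. The algorithm of \cite{czts} selects the $k$ largest values of $W_a$.

The \emph{averaged Borda rule} $\tilde\cS_k$ selects the $k$ largest values of $W_a/Z_a$. Unobserved items come last, and ties are broken arbitrarily. If $p=1$ or $m=n$, all $Z_a$ are equal and the two rules coincide.

\subsection{The associated scores}

Let $P_a(j)$ be the probability that $a$ takes position $j$ in a uniformly random $m$-subset containing $a$. The associated score of $a$ is $\tau_a=\ip{P_a}{\vec\beta}$. We work with centered versions:
\[
\bar\beta=\frac1m\sum_j\beta_j,\qquad x_j=\beta_j-\bar\beta,\qquad \mu_a=\ip{P_a}{x}=\tau_a-\bar\beta,\qquad \hat\mu_a=\frac{W_a}{Z_a}-\bar\beta .
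\]
Write $\mu_{(1)}\ge\dots\ge\mu_{(n)}$ for the sorted scores, $\Delta_k=\mu_{(k)}-\mu_{(k+1)}$ for the separation, and $\cS_k^*$ for the top-$k$ set. Let $\cM_k(\Delta)=\{M:\Delta_k\ge\Delta\}$. The class studied in \cite{czts} is $\cM_k(\alpha\sqrt{\log n/N})$. We assume $1\le k\le n/2$. The other case follows by reversing all rankings, replacing $\beta_j$ by $1+\beta_m-\beta_{m+1-j}$, and taking complements.

Each position of each ranking holds exactly one item, so $\sum_aP_a(j)=n/m$ and $\sum_a\mu_a=0$. Consequently, \emph{the average of $P_a$ over any $s$ items belongs to}
\[
\cW_s=\Big\{w\in\mathbb R^m:\ 0\le w_j\le\frac{n}{ms},\ \sum_jw_j\le1\Big\}.
\]
For real $s\in[1,n]$, define
\begin{equation}\label{eq:UV}
U_s=\max_{w\in\cW_s}\ip wx,\qquad
V_s=\max\big\{\ip w{x^2}:\ w\in\cW_s,\ 0\le\ip wx\le U_k\big\}.
\end{equation}
Informally, $U_s$ is the highest score that $s$ items can have together. Likewise, $V_s$ is the largest noise that $s$ items can have together while competing for the $k$-th place.

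For $B\subsetneq[n]$, let $G^B$ be the model that ranks $\cA\cap B$ above $\cA\setminus B$ and orders each part uniformly at random. If $|B|=b$, denote the centered scores inside and outside $B$ by $\theta_b^+$ and $\theta_b^-$. Let $f_1\ge\dots\ge f_n$ be the centered scores when every subset is ranked by index. Then $\theta_b^+$ is the average of the first $b$ of the $f_i$, and $\theta_b^-$ is the average of the others. In particular, $\theta_b^+$ is non-increasing in $b$, and $\theta_b^-\le0\le\theta_b^+$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] $U_s$ and $V_s$ are continuous, non-increasing, and constant on $[1,n/m]$, and $sU_s$ is non-decreasing. Also $U_n=\frac1{2m}\sum_j|x_j|$, $V_n=\frac1m\sum_jx_j^2$, and $\ip w{x^+}\le U_s$ for $w\in\cW_s$.
\item[(b)] If $w\in\cW_s$ and $-2U_s\le\ip wx\le U_k$, then $\ip w{x^2}\le3V_s$. Moreover, $U_k\|x\|_\infty\le3V_1$ and $V_s\ge\min(U_s,U_k)^2$.
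\item[(c)] Every model satisfies $-2U_n\le\theta_k^-\le\mu_{(k+1)}\le\mu_{(k)}\le\theta_k^+\le U_k$ and $\Delta_k\le2U_k$.
\item[(d)] $\theta_b^+\ge U_b/8$ for $1\le b\le n/2$.
\end{enumerate}
\end{lemma}

\section{Top-$k$ Selection}\label{sec:main}

\subsection{Main Result}

For an error level $0<\delta\le1/4$, put $\ell_s=\log(s/\delta)$, so that $\ell_s>1$. Define
\begin{equation}\label{eq:Psi}
\Psi=\max_{1\le s\le n}\ \min\bigg\{U_k,\ U_s,\ \sqrt{\frac{V_s\,\ell_s}{N}}\bigg\}.
\end{equation}
The next two theorems hold for all values of $n,m,k,r,p,\vec\beta$ and $\delta$ allowed above.

\begin{theorem}\label{thm:upper}
For every $M\in\cM_k(50\Psi)$, the averaged Borda rule satisfies $\PP_M[\tilde\cS_k\ne\cS_k^*]\le\delta$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every estimator $\hat\cS_k$, there is an $M\in\cM_k(2^{-18}\Psi)$ with $\PP_M[\hat\cS_k\ne\cS_k^*]>\delta$.
\end{theorem}

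Thus $\Psi$ is the minimax separation up to an absolute constant. It is attained by a single ordering of the items, computed without knowledge of $k$, $r$, $p$ or $\delta$. We have not optimized the two constants, and for small $m$ the numerical constants in \cite{czts} are better. Exact constants are the subject of Section \ref{sec:sharp}.

\subsection{Analysis of the Bounds}

For each scoring system in the following table,
\begin{equation}\label{eq:table}
\Psi\asymp\min\Big\{u,\ \sqrt{g\log(K/\delta)/N}\Big\}.
\end{equation}
Here $1\le i\le m/2$. By Lemma \ref{lem:basic}(c,d), $u\asymp U_k$ is the order of the largest separation that any model has.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l|c|c|c}
System & $\beta_j$ & $u$ & $g$ & $K$\\\hline
Uniform spacing & $1-\frac{j-1}{m-1}$ & $1$ & $1$ & $n$\\
$i$-approval & $\one\{j\le i\}$ & $\min\{1,\frac{ni}{mk}\}$ & $u$ & $\max\{k,\frac{ni}m\}$\\
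$i$-veto & $\one\{j\le m-i\}$ & $i/m$ & $i/m$ & $n$\\
Dowdall & $1/j$ & $\frac{\log(2+km/n)}{1+km/n}$ & $u$ & $\frac n{mu}$\\
Best--worst & $(1,\frac12,\dots,\frac12,0)$ & $\min\{1,\frac n{mk}\}$ & $1$ & $n/m$
\end{tabular}
\end{center}

To check a row, compute $U_s$ by filling the first positions up to their caps. Since $|x_j|\le1$,
\[
V_s\le\min\Big\{1,\ 2U_s,\ U_k+2|x_m|,\ \frac n{ms}\sum_jx_j^2\Big\}\lesssim g\min\{1,K/s\}.
\]
This gives the upper bound in (\ref{eq:table}), because $\ell_s/s$ decreases. For the lower bound take $s=\min(K,n)$. Then $U_s\gtrsim u$, and $V_s\gtrsim g$ is witnessed by a vector $w$ that is constant on its support. In the five rows, the supports are $[m]$, $[i]$, $[m]$, $\{1\}$ and $\{1,m\}$.

The comparison with \cite{czts} is as follows.
\begin{enumerate}
\item We always have $\Psi\le(1-\beta_m)\sqrt{\log(n/\delta)/N}$. Up to a constant, Theorem \ref{thm:upper} therefore never asks for more separation than \cite[Theorem 1]{czts}.
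\item For uniform spacing, the order $\sqrt{\log n/N}$ is correct for all $m$ and $k$ when $\delta$ is fixed and $N\ge\log n$. The growing gap plotted in \cite{czts} is due to the converse (\ref{eq:old}).
\item For veto ($i=1$), and for plurality with $k\asymp n$, the correct order is at most $\sqrt{\log n/(mN)}$. Here the sufficient condition of \cite{czts} loses a factor $\sqrt m$.
\item Averaging cannot be dropped. Take veto with $m\le n/2$ and $p\le1/2$, and let $r\to\infty$. Mix $G^\emptyset$ with $G^{[k]}$ so that $\Delta_k=1/(10\sqrt N)$. Then $W_1-W_n$ has mean $\sqrt N/10$. Its variance is at least $N/8$, since at least $r\rho/2$ slots contain item $1$ but not item $n$, and each contributes at least $p/4$. By the central limit theorem, the cumulative count eventually errs with probability above $1/3$. It thus needs $\Omega(m/\log n)$ times as much data as the averaged rule.
\end{enumerate}

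\subsection{Proof Outline of Theorem \ref{thm:upper}}

Fix a model with $\Delta:=\Delta_k\ge50\Psi$. Since $U_k\ge\Delta/2$, definition (\ref{eq:Psi}) gives
\begin{equation}\label{eq:A}
U_s>\Delta/50\quad\Longrightarrow\quad V_s\ell_s\le N\Delta^2/2500 .
\end{equation}
Combining (\ref{eq:A}) with Lemma \ref{lem:basic}(b) and $U_1\ge U_k\ge\Delta/2$, we obtain
\begin{equation}\label{eq:B}
\|x\|_\infty\le\frac{N\Delta}{400\,\ell_1},\qquad\text{and}\qquad U_s\ge\Delta/8\ \Longrightarrow\ \ell_s\le N/39 .
\end{equation}
We apply Chernoff's bound with a different parameter for each item, chosen among
\[
\lambda_s=\Delta^{-1}\min\{1,\,15\ell_s/N\}.
\]
The required estimate is proved in Section \ref{sec:p1}.

\begin{prop}\label{prop:mgf}
Let $w\in\cW_s$ and $\lambda=\lambda_s$.
\begin{enumerate}
\item[(i)] If $\ip wx\le\mu_{(k+1)}$, then $\ip w{e^{\lambda x}-1}\le\lambda(\mu_{(k+1)}+\Delta/4)$.
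\item[(ii)] If $s\le k$ and $\ip wx\ge\mu_{(k)}$, then $\ip w{e^{-\lambda x}-1}\le-\lambda(\mu_{(k)}-\Delta/4)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $t=(\mu_{(k)}+\mu_{(k+1)})/2$. Call $b\notin\cS_k^*$ \emph{bad} if $Z_b\ge1$ and $\hat\mu_b\ge t$. Call $a\in\cS_k^*$ \emph{bad} if $Z_a=0$ or $\hat\mu_a\le t$. The rule is correct if no item is bad.

Apply Proposition \ref{prop:mgf}(i) to the average of $P_b$ over any $s$ items outside $\cS_k^*$. By linearity, one of these items satisfies
\begin{equation}\label{eq:peel}
\ip{P_b}{e^{\lambda_s(x-t)}}\le e^{-\lambda_s\Delta/4}\le1-\lambda_s\Delta/5 .
\end{equation}
Start with $s=n-k$ and remove one such item at a time. This labels the items $b_{n-k},\dots,b_1$ so that $b_s$ satisfies (\ref{eq:peel}).

For a slot $i$ containing $b_s$, let $Y_i=x_j-t$ if the slot is observed with $b_s$ in position $j$, and let $Y_i=0$ if it is unobserved. The $Y_i$ are independent, and (\ref{eq:peel}) gives
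\begin{equation}\label{eq:sum}
\sum_i\big(\E e^{\lambda_sY_i}-1\big)\le-N\lambda_s\Delta/5 .
\end{equation}
If $b_s$ is bad, then $\sum_iY_i\ge0$. When $15\ell_s\le N$, this has probability at most $e^{-3\ell_s}=(\delta/s)^3$.

The same argument applies to $\cS_k^*$, using Proposition \ref{prop:mgf}(ii) and the event $\sum_iY_i\le0$. There $15\ell_s\le N$ for all $s\le k$, by (\ref{eq:B}). The items considered so far contribute at most $2\delta^3\sum_ss^{-3}\le\delta/2$.

It remains to treat the items $b_s$ with $15\ell_s>N$, if there are any. For these, $\lambda_s=1/\Delta$. By (\ref{eq:B}), $U_n\le U_s<\Delta/8$, so $t\ge\Delta/4$ by Lemma \ref{lem:basic}(c). A bad item outside $\cS_k^*$ must be observed at least once in $J=\{j:x_j\ge t\}$, so assume $J\ne\emptyset$. Put $s_0=n|J|/m=\sum_bP_b(J)$. The uniform distribution on $J$ lies in $\cW_{s_0}$, so $U_{s_0}\ge\Delta/4$. Now (\ref{eq:B}) gives $s_0\le\delta e^{N/39}$ and $N\ge39\log4>54$.

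If $b_s$ is bad, then in some slot $i$ it is observed in $J$, and $\sum_{i'\ne i}Y_{i'}\ge-x_1$. These two events are independent. Deleting one term raises the left side of (\ref{eq:sum}) by at most one. A union bound over $i$ therefore gives
\[
\PP[b_s\text{ is bad}]\le NP_{b_s}(J)\exp(x_1/\Delta+1-N/5).
\]
Since $x_1/\Delta\le N/400$, the sum over these items is at most $\delta Ne^{1-N/6}\le\delta/2$.
\end{proof}

\section{The Exact Threshold}\label{sec:sharp}

To obtain the leading constant, we keep track of the level $\theta$ at which the contest for the $k$-th place occurs. Define
\begin{align}
v_s(\theta)&=\max\big\{\ip w{(x-\theta)^2}:\ w\in\cW_s,\ \ip w{x-\theta}=0\big\},\notag\\
\Gamma&=\max_{\theta_k^-\le\theta\le\theta_k^+}\ \max_{1\le s\le n}\ \sqrt{2v_s(\theta)}\,\Big(\sqrt{\log s}+\sqrt{\log\min(s,k)}\Big).\label{eq:Gamma}
\end{align}
The maximum exists because the feasible triples $(\theta,s,w)$ form a compact set. Let $\hat\sigma_a^2$ be the empirical variance of the scores earned by $a$. The \emph{corrected rule} selects the $k$ largest values of
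\[
I_a=\hat\mu_a+N^{-1/2}\min\big\{\hat\sigma_a\sqrt{2\log k},\ \Gamma/2\big\}.
\]

\begin{theorem}\label{thm:sharp}
Let $m,k,r,p,\vec\beta$ depend on $n$ in any way such that $n/m\to\infty$ and $N/(m^2\log n)\to\infty$. Fix $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] The error probability of the corrected rule tends to $0$ uniformly on $\cM_k((1+\gamma)\Gamma/\sqrt N)$. The same holds for the averaged Borda rule on $\cM_k((\frac32+\gamma)\Gamma/\sqrt N)$.
\item[(b)] The worst-case error probability of every estimator on $\cM_k((1-\gamma)\Gamma/\sqrt N)$ tends to $1$.
\end{enumerate}
\end{theorem}

In the notation of \cite{czts}, the critical value of $\alpha$ is $\Gamma/\sqrt{\log n}$, and it does not depend on $p$. We give two examples.
\begin{enumerate}
\item For uniform spacing, $v_s(\theta)\le1/4$. This value is approached at $\theta=0$ and $s=\epsilon n$, for small $\epsilon$, by spreading $w$ over the first and last $\lceil\epsilon m\rceil$ positions. Hence $\Gamma\sim(\sqrt{\log n}+\sqrt{\log k})/\sqrt2$ for all $m=o(n)$.
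\item For plurality, put $\tau=\theta+1/m$. Then $v_s(\theta)\le(1-\tau)\min\{\tau,n/(ms)\}$, with equality for $s\le n/2$. The largest admissible $\tau$ is $\frac n{mk}\PP[\cA\cap[k]\ne\emptyset]$, where $\cA$ is uniform. Hence
\[
\Gamma\sim\frac{\sqrt{\log(n/m)}+\sqrt{\log k}}{\sqrt2}\ \text{ if }\frac{km}n\to0,\qquad
\Gamma\sim\sqrt{\frac{8n\log k}{mk}}\ \text{ if }\frac{km}n\to\infty .
\]
\end{enumerate}

\section{Proof Details of Theorem \ref{thm:upper}}\label{sec:p1}

\begin{proof}[Proof of Proposition \ref{prop:mgf}]
In case (i), if $\ip wx<\min(0,\mu_{(k+1)})$, shrink the coordinates of $w$ with $x_j<0$ until equality holds. In case (ii), if $\ip wx>\max(0,\mu_{(k)})$, shrink those with $x_j>0$ until equality holds. Each change preserves the hypothesis and can only increase the left side of the claim. By Lemma \ref{lem:basic}(c), we may thus assume $-2U_s\le\ip wx\le U_k$. Then
\[
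\ip w{x^2}\le3V_s,\qquad \ip w{|x|}=2\ip w{x^+}-\ip wx\le4U_s .
\]
Let $y=\lambda x$ in case (i) and $y=-\lambda x$ in case (ii). With $\phi(z)=e^z-1-z$, it suffices to prove $\ip w{\phi(y)}\le\lambda\Delta/4$. Put $J=\{j:y_j>1\}$.

For $z\le1$ we have $\phi(z)\le\min(z^2,|z|)$. The positions outside $J$ therefore contribute at most $\lambda\min(3\lambda V_s,4U_s)$. If $U_s\le\Delta/50$, then $4U_s\le\Delta/8$. Otherwise (\ref{eq:A}) gives $3\lambda V_s\le45\Delta/2500\le\Delta/8$. In both cases the contribution is at most $\lambda\Delta/8$.

For the positions in $J$, we claim that
\[
g:=\sum_{j\in J}w_j|x_j|\le\frac{\Delta}{10\sqrt s}.
\]
Suppose not, and let $w'=\frac{\Delta}{10g}\,w\one_J$. Then $w'_j\le n/(m\sqrt s)$, $|\ip{w'}x|=\Delta/10$, and $\sum_jw_j'\le\lambda\Delta/10\le1$. So $w'\in\cW_{\sqrt s}$. We also have $U_{\sqrt s}\ge\Delta/10$. In case (i) this is witnessed by $w'$, and in case (ii) it follows from $\sqrt s\le k$. Lemma \ref{lem:basic}(b), (\ref{eq:A}) and $\ell_{\sqrt s}\ge\ell_s/2$ now give the contradiction
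\[
\frac{\Delta}{10\lambda}\le\ip{w'}{x^2}\le3V_{\sqrt s}\le\frac{6N\Delta^2}{2500\,\ell_s}\le\frac{90\,\Delta}{2500\,\lambda}.
\]

By (\ref{eq:B}), $\|y\|_\infty\le15\ell_s/(400\ell_1)\le(1+\log s)/10$. Since $\phi(z)\le ze^z$ for $z\ge0$, the positions in $J$ contribute at most $\lambda g\,(es)^{1/10}\le\lambda\Delta/8$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

We fix $k-1$ winners and hide the last one in a set $C$ of candidates with noisy scores. The hidden winner gains only by trading places with other candidates, so the scores outside $C$ are unaffected. Two lemmas select the parameters.

\begin{lemma}\label{lem:scale}
There exist $s\in[1,n]$, $V\ge V_n$ and a probability vector $w$ such that, with $\lambda=\Psi/(32V)$,
\[
N\Psi^2\le V\ell_s,\quad w_j\le\frac{2n}{ms},\quad 0\le\ip wx\le U_k,\quad \ip w{x^2}\le2V,\quad \sum_{j:\,\lambda|x_j|\le1}w_jx_j^2\ge\frac V2 .
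\]
\end{lemma}

With these $s,V,w,\lambda$, put
\[
q=\max\{1,\lfloor ms/(8n)\rfloor\},\qquad d=\min\{\lceil4qn/m\rceil,\ n-k+1\}.
\]
Choose disjoint sets $C,H\subseteq[n]$ with $|C|=d$ and $|H|=k-1$. Let $Y=|\cA\cap C|$, where $\cA$ is a uniformly random $m$-subset.

\begin{lemma}\label{lem:sizes}
We have $2q\le m$, $qw_j\le1$ for all $j$, $d\ge2$, $\log\frac{d-1}\delta\ge\frac25\ell_s$, and
\[
\pi:=\frac{2q\,\PP[Y\ge2q]}{\E Y}\ge\frac1{10}.
\]
\end{lemma}

The vector $qw$ lies in $[0,1]^m$ and has integer sum $q$, so it is a convex combination of indicators of $q$-sets. Hence there is a random $q$-set $J\subseteq[m]$ with $\PP[j\in J]=qw_j$. Define a model $Q^0$ as follows. If $|\cA\cap C|<2q$, rank $\cA$ uniformly. Otherwise:
\begin{enumerate}
\item Draw $J$ and a uniformly random injection $\iota:J\to[m]\setminus J$.
\item Choose uniformly $q$ disjoint pairs in $\cA\cap C$, indexed by $J$.
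\item Put pair $i$ in positions $i$ and $\iota(i)$, with the order decided by a fair coin.
\item Assign the remaining items to the remaining positions uniformly.
\end{enumerate}
By symmetry, a candidate present in a random subset is put in a pair with probability $\pi$.

Let $\psi(z)=\max\{-1,\min(z,1)\}$. For $a\in C$, the model $Q^a$ differs from $Q^0$ in one coin only. If $a$ is in pair $i$, it takes position $i$ with probability $\frac12+\frac14\psi(\lambda(x_i-x_{\iota(i)}))$. Finally, let
\[
M^a=\tfrac1{10}Q^a+\tfrac9{10}G^H .
\]
Below, $D=x_i-x_{\iota(i)}$, where $i$ is a uniform element of $J$. Note that $i$ has law $w$.

\begin{prop}\label{prop:gap}
The top-$k$ set of $M^a$ is $H\cup\{a\}$, and its separation is at least $2^{-18}\Psi$.
\end{prop}

\begin{proof}
Consider $Q^0$, and condition on $J$ and on a value $Y\ge2q$. The candidates occupy $J$ and a uniform $(Y-q)$-subset of its complement. Since $\sum_jx_j=0$, their expected total centered score is $\frac{m-Y}{m-q}\sum_{j\in J}x_j$. The common score of the candidates is therefore
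\[
\nu=\frac{q\ip wx}{(m-q)\E Y}\,\E\big[(m-Y)\one\{Y\ge2q\}\big].
\]
The two factors inside the expectation are oppositely monotone in $Y$, and $\E(m-Y)=m(n-d)/n$. As $\pi\le1$ and $2q\le m$, we get $0\le\nu\le\frac{n-d}nU_k$. The items outside $C$, if any, have score $-d\nu/(n-d)\in[\nu-U_k,\nu]$.

Passing to $Q^a$ changes no score outside $C$ and raises no score in $C\setminus\{a\}$. It raises the score of $a$ by $g=\frac\pi4\E[D\psi(\lambda D)]$.

To bound $g$, let $h(z)=z^2$ for $|z|\le1$ and $h(z)=2|z|-1$ otherwise. This function is even and convex, and $h(2z)\le4h(z)$. Hence $h(z+z')\le2h(z)+2h(z')$. Fix $J$, and let $\bar h$ be the average of $h(\lambda(x_i-x_j))$ over $i\in J$, $j\notin J$. By passing through a position outside $J$, we see that the average over $i,j\in J$ is at most $4\bar h$. So the average over $i\in J$, $j\in[m]$ is also at most $4\bar h$. By Jensen's inequality in $j$, the same bound holds for the average of $h(\lambda x_i)$ over $i\in J$. Taking expectations over $J$,
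\[
\E h(\lambda D)\ge\tfrac14\ip w{h(\lambda x)}\ge\lambda^2V/8 .
\]
Since $z\psi(z)\ge h(z)/2$, this gives $g\ge\lambda V/640=\Psi/20480$.

Let $\theta=\frac1{10}\nu+\frac9{10}\theta_{k-1}^-$. Under $M^a$, every item outside $H\cup\{a\}$ has score at most $\theta$, and $a$ has score $\theta+g/10$. By Lemma \ref{lem:basic}(d), each item of $H$ has score at least $\theta-\frac1{10}U_k+\frac9{80}U_k\ge\theta+\Psi/80$. The separation is thus at least $\Psi/204800$.
\end{proof}

\begin{prop}\label{prop:kl}
Let $\PP^a$ be the law of the data under $M^a$. For distinct $a,b\in C$, we have $D_{\rm KL}(\PP^a\|\PP^b)\le\ell_s/96$.
\end{prop}

\begin{proof}
Reveal all the random choices made in each observed slot, which can only increase the divergence. The two laws then differ only in the coins of pairs that contain $a$ or $b$. For $|\epsilon|,|\epsilon'|\le1/4$, the divergence between coins with probabilities $\frac12+\epsilon$ and $\frac12+\epsilon'$ is at most their $\chi^2$-divergence, hence at most $\frac{32}3(\epsilon^2+\epsilon'^2)$. Each of $a$ and $b$ occurs in $N$ observed slots on average, and $|\psi(z)|\le|z|$. The chain rule therefore bounds the divergence by $\frac43N\lambda^2\E D^2$.

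We have $\E x_i^2\le2V$ and $\E x_{\iota(i)}^2\le\sum_jx_j^2/(m-q)\le2V$. So $\E D^2\le8V$, and the divergence is at most $N\Psi^2/(96V)\le\ell_s/96$.
\end{proof}

To finish, suppose that an estimator has error at most $\delta$ under every $M^a$. Let $E_a$ be the event that it outputs $H\cup\{a\}$, and fix $b\in C$. Some $a\ne b$ has $\PP^b[E_a]\le\delta/(d-1)$, while $\PP^a[E_a]\ge3/4$. With $L=\log\frac{d-1}\delta\ge\log4$, the data processing inequality gives
\[
D_{\rm KL}(\PP^a\|\PP^b)\ge\tfrac34L-\log2\ge L/4\ge\ell_s/10 .
\]
This contradicts Proposition \ref{prop:kl}. Theorem \ref{thm:lower} now follows from Proposition \ref{prop:gap}.

\section{Proof of Theorem \ref{thm:sharp}}\label{sec:p3}

Fix a small $\eta>0$. The $o(\cdot)$ terms may depend on $\eta$, but they are uniform over models. ``With high probability'' means with probability $1-o(1)$. Put $R=x_1-x_m$ and $\zeta=R\sqrt{\log n/N}$, so that $\zeta=o(R/m)$. We have $U_n\ge R/(2m)$ and $\Gamma^2\ge2v_n(0)\log n\ge R^2(\log n)/m$. Hence
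\begin{equation}\label{eq:small}
\zeta=o(U_n),\qquad R\zeta\log n=o(\Gamma^2),\qquad R\log n/\sqrt N=o(\Gamma).
\end{equation}

\subsection{The forward direction}

With high probability, $Z_a=(1+o(1))N$ for all $a$. Let $f$ be a function on $[m]$ whose range has length at most $B$, and let $\hat f_a$ be its average over the observed positions of $a$. Bernstein's inequality, applied to the slots containing $a$, gives
\begin{equation}\label{eq:bern}
\PP\Big[Z_a\,|\hat f_a-\ip{P_a}f|>\sqrt{2NL\operatorname{Var}_{P_a}f}+BL\Big]\le2e^{-L}.
\end{equation}
Write $\sigma_a^2=\operatorname{Var}_{P_a}x$. Take $L=2\log n$, with $f=x$ and with $f=x^2$. With high probability, every $a$ has $|\hat\mu_a-\mu_a|\le2\zeta$ and $|\hat\sigma_a^2-\sigma_a^2|=O(R\zeta)$. By (\ref{eq:small}), replacing $\hat\sigma_a$ by $\sigma_a$ changes $\sqrt NI_a$ by $o(\Gamma)$.

Items with $\mu_a>\mu_{(k)}+2\zeta$ then satisfy $I_a\ge\hat\mu_a\ge\mu_{(k)}$. Items with $\mu_a<\mu_{(k+1)}-2\zeta$ satisfy $\hat\mu_a\le\mu_{(k+1)}$ and $I_a\le\mu_{(k+1)}+\Gamma/(2\sqrt N)$.

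The remaining items form two groups. Those in $\cS_k^*$ lie within $2\zeta$ of $\theta=\mu_{(k)}$, and the others lie within $2\zeta$ of $\theta=\mu_{(k+1)}$. Sort each group by decreasing $\sigma_a$, and let $a$ be the $s$-th item of its group. The average $w\in\cW_s$ of the first $s$ position distributions satisfies $\ip w{(x-\theta)^2}\ge\sigma_a^2$ and $|\ip w{x-\theta}|\le2\zeta$. Shrink $w$ on one side of $\theta$ until $\ip w{x-\theta}=0$. This lowers the second moment by at most $2R\zeta$, so $\sigma_a^2\le v_s(\theta)+2R\zeta$. By Lemma \ref{lem:basic}(c) and (\ref{eq:small}),
\begin{equation}\label{eq:sig}
\sigma_a\Big(\sqrt{2\log s}+\sqrt{2\log\min(s,k)}\Big)\le(1+o(1))\Gamma .
\end{equation}
Also $\sigma_a^2\log(n/m)=O(\Gamma^2)$, because $v_s(\theta)\le v_1(\theta)=v_{n/m}(\theta)$.

Apply (\ref{eq:bern}) to this item with $L=(1+\eta)\log s+\sqrt{\log(n/m)}$. The failure probabilities sum to $o(1)$. So with high probability, all items in both groups satisfy
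\[
\sqrt N\,|\hat\mu_a-\mu_a|\le\sigma_a\sqrt{2\log s}+\eta\Gamma .
\]
If $a\in\cS_k^*$, then $s\le k$. By (\ref{eq:sig}), $\sigma_a\sqrt{2\log s}\le\min\{\sigma_a\sqrt{2\log k},\Gamma/2\}+o(\Gamma)$. Hence $I_a\ge\mu_{(k)}-2\eta\Gamma/\sqrt N$.

If $a\notin\cS_k^*$, then (\ref{eq:sig}) gives, both for $s\le k$ and for $s>k$,
\[
\sigma_a\sqrt{2\log s}+\min\{\sigma_a\sqrt{2\log k},\Gamma/2\}\le(1+o(1))\Gamma .
\]
Hence $I_a\le\mu_{(k+1)}+(1+2\eta)\Gamma/\sqrt N$.

Without the correction, the same estimates give $\hat\mu_a\ge\mu_{(k)}-(\frac12+2\eta)\Gamma/\sqrt N$ on $\cS_k^*$, and $\hat\mu_a\le\mu_{(k+1)}+(1+2\eta)\Gamma/\sqrt N$ outside it. Taking $\eta<\gamma/4$ proves part (a).

\subsection{The converse direction}

\emph{1) Parameters.} Let $(\theta,s,w^\circ)$ attain (\ref{eq:Gamma}). We may assume that $s\ge n/m$ and that $w^\circ$ is a probability vector. Indeed, if $w^\circ$ has mass $c\le1$, replace it by $w^\circ/c$ and replace $s$ by $s'=\max(cs,n/m)$. The second moment is multiplied by $1/c$. Once $\log(n/m)\ge1$, we have $\log s\le\log s'+\log(1/c)\le(\log s')/c$, so the objective does not decrease. In particular, $s\to\infty$.

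Next we move the mean away from the ends of $[\theta_k^-,\theta_k^+]$. Let $c_+$ be the fraction of positive coordinates of $x$, and put
\[
w^*_j=\frac1m\Big(1+\frac{\one\{x_j>0\}-c_+}{16}\Big),\qquad w=(1-\eta)w^\circ+\eta w^* .
\]
Write $\theta'=\ip wx$, $z=x-\theta'$, $v=\ip w{z^2}$ and $\omega=2n/(ms)$. By Lemma \ref{lem:basic}, $\ip{w^*}x=U_n/16\le\theta_k^+/2$. Therefore
\begin{equation}\label{eq:w}
\frac\eta{2m}\le w_j\le\omega,\qquad v\ge(1-\eta)v_s(\theta),\qquad \theta_k^-+\frac{\eta U_n}{16}\le\theta'\le\Big(1-\frac\eta2\Big)\theta_k^+ .
\end{equation}
Set
\begin{gather*}
d=\lfloor s^{1-\eta}\rfloor,\qquad k'=\lfloor\min(s,k)^{1-2\eta}\rfloor,\qquad \epsilon=\frac{6dm\omega}n=\frac{12d}s\to0,\\
N'=\lceil(1+\eta)N\rceil,\qquad \xi=(1-\eta)\big(\sqrt{2\log d}+\sqrt{2\log k'}\big),\qquad \lambda=\frac{\xi}{\sqrt{N'v}} .
\end{gather*}
By (\ref{eq:w}), $v\ge\eta R^2/(4m)$, so $\lambda R\to0$. For large $n$, the vector $w'_j=w_j(1+\lambda z_j)$ is thus a probability vector with entries at most $2\omega$. Also $\lambda R\sqrt v=O(\zeta)=o(U_n)$.

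\emph{2) The models.} Choose disjoint sets $C,H$ with $|C|=d$ and $|H|=k-k'$. For $S\subseteq C$, the model $M^S$ ranks a subset $\cA$ as follows.
\begin{itemize}
\item Draw an initial ranking from $G^H$. Let $u_b$ be the initial position of item $b$.
\item Independently, each $c\in\cA\cap C$ proposes a position $j_c$. Its law is $w'$ if $c\in S$ and $w$ otherwise.
\item A proposal is \emph{contested} if another member of $C$ holds that position initially or proposes it. Contested proposals are rejected.
\item An uncontested proposal $j$ is accepted with probability $(1-\epsilon)/(1-\kappa_j^\emptyset)$. The proposer then swaps places with the occupant of $j$.
\end{itemize}
Here $\kappa_j^S$ is the probability under $M^S$ that a proposal $j$ by $c$ is contested, when $\cA$ is uniform among the subsets containing $c$. For $S=\emptyset$ it does not depend on $c$. The accepted swaps involve disjoint positions.

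Condition on the members of $H$ that are present and on their initial positions. Condition also on the presence and initial position of at most one further item. The other positions are filled uniformly from at least $n-k\ge n/2$ items. Thus:
\begin{equation}\label{eq:cond}
\text{each other member of $C$ is present with probability $\le2m/n$, and starts at a given position with probability $\le2/n$.}
\end{equation}
Given $(u_c,j_c)$, the proposal of $c$ is therefore contested with probability at most $d(2+4m\omega)/n\le\epsilon$. So the acceptance probability lies in $[1-\epsilon,1]$, and
\begin{equation}\label{eq:rej}
\PP[c\text{ is rejected}\mid u_c,j_c]\le2\epsilon .
\end{equation}
Moreover, for $b\notin H$, (\ref{eq:cond}) gives $\PP[u_b=j\mid b\in\cA]\le2/m$. Hence $\E|x_{u_b}|\le4U_n$, and $\E z_{u_b}^2\le4v/\eta$ by (\ref{eq:w}). Here and below, expectations concerning the score of an item are conditional on its presence.

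\emph{3) The candidates lie between $H$ and the other items.} An item $b\notin C$ moves only if some $c$ proposes $u_b$, and it then moves to $u_c$. By (\ref{eq:cond}), its score differs from its score under $G^H$ by at most
\[
\sum_{c\in C}2\omega\,\E\big[(|x_{u_b}|+|x_{u_c}|)\one\{c\in\cA\}\big]\le\epsilon\,\big(\E|x_{u_b}|+2U_n\big).
\]
For $b\in H$ we have $\E|x_{u_b}|\le2\E x_{u_b}^+\le2U_{|H|}$. Lemma \ref{lem:basic}(d) then gives $\mu_b\ge(1-32\epsilon)\theta_{|H|}^+\ge(1-o(1))\theta_k^+$.

For $b\notin H\cup C$ we get $\mu_b\le\theta_{|H|}^-+o(U_n)$. Using $f_i\le U_i$ and Lemma \ref{lem:basic}(a,c),
\[
\theta_{|H|}^--\theta_k^-=\frac1{n-|H|}\sum_{i=|H|+1}^k(f_i-\theta_k^-)\le\frac{2k'}n\bigg(\frac{nU_n}{\max(|H|+1,\,n/m)}+2U_n\bigg).
\]
The right side is $o(U_n)$, because $k'=o(\max(k,n/m))$. So $\mu_b\le\theta_k^-+o(U_n)$.

Now let $c\in C$. Changing the proposal laws one at a time shows that $|\kappa_j^S-\kappa_j^\emptyset|\le(dm/n)\,w_j\lambda|z_j|\le\epsilon\lambda|z_j|$. Thus $c$ is accepted at position $j$ with probability $(1-\epsilon)w_j(1+O(\lambda|z_j|))$. Together with (\ref{eq:rej}), this yields
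\[
\mu_c=(1-\epsilon)\theta'+O(\lambda R\sqrt v)+O(\epsilon U_n)=(1-\epsilon)\theta'+o(U_n).
\]
Compare these estimates using (\ref{eq:w}) and $\theta_k^-\le0<U_n\le8\theta_k^+$. For large $n$, every candidate scores strictly below every item of $H$ and strictly above every item outside $H\cup C$.

\emph{4) The separation inside $C$.} Write $\mu_a(S)$ for the score of $a$ under $M^S$. Let $a\in S$, $b\in C\setminus S$ and $T=S\setminus\{a\}$. By symmetry, $\mu_b(S)=\mu_a(T\cup\{b\})$. Let $F$ be the final position of $a$, and take expectations under $M^T$. Adding $a$ to $T$ multiplies the density of the proposals by $1+\lambda z_{j_a}$, and $\E z_{j_a}=0$. So (\ref{eq:rej}) and the Cauchy--Schwarz inequality give
\[
\mu_a(S)-\mu_a(T)=\lambda\E[z_{j_a}z_F]\ge\lambda\Big(v-2\epsilon\big(v+\sqrt{v\cdot4v/\eta}\,\big)\Big)=(1-o(1))\lambda v .
\]
Similarly, since $z_F^2\le z_{j_a}^2+z_{u_a}^2$ and $\PP[b\in\cA\mid a\in\cA]\le m/n$,
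\[
|\mu_a(T\cup\{b\})-\mu_a(T)|=\lambda\big|\E[\one\{b\in\cA\}z_{j_b}z_F]\big|\le\lambda\sqrt{vm/n}\,\sqrt{v+4v/\eta}=o(\lambda v).
\]
Therefore, when $|S|=k'$, the top-$k$ set of $M^S$ is $H\cup S$, and
\[
\Delta_k\ge(1-o(1))\,\xi\sqrt{v/N'}\ge(1-O(\eta)-o(1))\,\Gamma/\sqrt N .
\]
For small $\eta$ and large $n$, all these models belong to $\cM_k((1-\gamma)\Gamma/\sqrt N)$.

\emph{5) The set $S$ cannot be recovered.} Let $S$ be uniform among the $k'$-subsets of $C$. Suppose the estimator receives $N'$ independent proposals from each candidate. The rest of the construction does not depend on $S$. So it can simulate the ranking data unless some $Z_c>N'$, an event of probability $o(1)$. It suffices to show that recovery fails in this new experiment.

Let $\Lambda_c$ be the sum of $\log(1+\lambda z_j)$ over the proposals $j$ of $c$. The optimal estimator selects the $k'$ largest values of $\Lambda_c$. Given $S$, these values are independent. Their summands are $O(\lambda R)=o(1)$. By Taylor expansion, $\Lambda_c$ has variance $(1+o(1))\xi^2$, and its mean is $(\frac12+o(1))\xi^2$ for $c\in S$ and $-(\frac12+o(1))\xi^2$ for $c\notin S$.

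We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{lt}. For each $\gamma'>0$ there are $K_0,c_0>0$ with the following property. If $X_i$ are independent and centered, $|X_i|\le B$, and $\sigma^2=\sum_i\E X_i^2$, then
\[
\PP\Big[\sum_iX_i>t\Big]\ge e^{-(1+\gamma')t^2/(2\sigma^2)}\qquad\text{whenever }t\ge K_0\sigma\text{ and }tB\le c_0\sigma^2 .
\]
We have $d-k'\sim d\to\infty$. Applying the inequality with $t=(1-\gamma')\sigma\sqrt{2\log d}$, and letting $\gamma'\to0$, shows that with high probability
\[
\max_{c\in C\setminus S}\Lambda_c\ge-\xi^2/2+\xi\sqrt{2\log d}-o(\xi^2).
\]
Likewise, with high probability,
\[
\min_{c\in S}\Lambda_c\le\xi^2/2-\xi\sqrt{2\log k'}+o(\xi^2).
\]
This follows in the same way along subsequences on which $k'\to\infty$, and from Chebyshev's inequality along those on which $k'$ is bounded. The first bound exceeds the second by $(\frac\eta{1-\eta}-o(1))\xi^2>0$. So the optimal estimator errs with high probability, which proves part (b).

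\section{Conclusion}

The separation needed for top-$k$ selection from $m$-wise rankings is $\Psi$ up to an absolute constant, for every scoring system and sample size, and the average Borda score attains it. When $m=o(n)$ and $N=\omega(m^2\log n)$, the threshold is $(1+o(1))\Gamma/\sqrt N$. Both formulas rest on the fact that a position holds only one item, which limits how many items can have noisy scores at once. We have not determined the leading constant when $m$ is proportional to $n$ or when $N=O(m^2\log n)$.

\appendix

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) For $s\le s'$ we have $(s/s')\cW_s\subseteq\cW_{s'}\subseteq\cW_s$. So $U_s,V_s$ are non-increasing and $sU_s,sV_s$ are non-decreasing, which implies continuity. The caps are inactive for $s\le n/m$. The set $\cW_s$ is closed under setting coordinates to zero, so $\ip w{x^+}\le U_s$. The values at $s=n$ follow from $w_j\le1/m$ and $\sum_jx_j=0$.

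(b) The first claim is immediate if $\ip wx\ge0$. Otherwise choose $w'\in\cW_s$ with $\ip{w'}x=-\frac12\ip wx$. Then $(w+2w')/3$ is feasible for $V_s$, and the claim follows. For the second claim, apply the first with $s=1$ to the vector with mass $U_k/\|x\|_\infty$ at a position where $|x_j|$ is largest. For the third, take $w\in\cW_s$ with $\ip wx=\min(U_s,U_k)$ and use the Cauchy--Schwarz inequality.

(c) The total score of a $k$-set is largest when its members always come first. So the sum $\Sigma$ of the top $k$ scores satisfies $\Sigma\le k\theta_k^+\le kU_k\le nU_n$. Hence $\mu_{(k)}\le\theta_k^+\le U_k$, and
\[
\mu_{(k+1)}\ge-\frac{\Sigma}{n-k}\ge-\frac{k\theta_k^+}{n-k}=\theta_k^-\ge-\min(U_k,2U_n).
\]

(d) Let $F$ be the linear interpolation of $F(j)=x_1+\dots+x_j$ on $[0,m]$. It is concave and vanishes at both ends. Let $Y=|\cA\cap B|$ for uniform $\cA$, and let $y=\E Y=bm/n\le m/2$. Then $\theta_b^+=\E F(Y)/y$ and $U_b=\max_{z\le y}F(z)/y$.

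If $y<1$, then $U_b=x_1$, and
\[
\frac{\PP[Y=1]}y=\prod_{i=1}^{m-1}\Big(1-\frac{b-1}{n-i}\Big)\ge\Big(1-\frac1m\Big)^{m-1}\ge\frac1e .
\]
Since $F\ge0$, we get $\theta_b^+\ge U_b/e$.

If $y\ge1$, concavity gives $F(y)\ge F(z)/2$ for all $z\le y$. It also gives $F(Y)\ge F(y)\min\{\frac Yy,\frac{m-Y}{m-y}\}$. Since $\operatorname{Var}Y\le y(m-y)/m$ and $y(m-y)/m\ge1/2$,
\[
\E\min\Big\{\frac Yy,\frac{m-Y}{m-y}\Big\}=1-\frac{m\,\E|Y-y|}{2y(m-y)}\ge1-\frac1{\sqrt2}>\frac14 .
\]
Thus $\theta_b^+\ge U_b/8$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scale}]
The set $\{s:U_s\ge\Psi\}$ is a compact interval that contains $1$ and a maximizer of (\ref{eq:Psi}). Let $s$ maximize $V_s\ell_s$ on this interval, and put $V=V_s$. Then $V\ell_s\ge N\Psi^2$ and $V\ge V_n$. Also $V\ge\Psi^2$ by Lemma \ref{lem:basic}(b).

Let $w^\circ$ attain $V_s$, and let $J=\{j:\lambda|x_j|>1\}$. Suppose that $\sum_{j\in J}w_j^\circ x_j^2>V/2$. The vector $w'=32\,w^\circ\one_J$ satisfies $\ip{w'}{|x|}\le32\lambda V=\Psi$ and $\sum_jw_j'\le\lambda\Psi\le1$. It therefore lies in $\cW_{s'}$, where $s'=\max(1,s/32)$. By Lemma \ref{lem:basic}(b) and the choice of $s$,
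\[
16V<\ip{w'}{x^2}\le3V_{s'}\le3V\ell_s/\ell_{s'}\le3(1+\log32)V<14V,
\]
a contradiction. So the positions outside $J$ contribute at least $V/2$.

Finally, put $w_j=w_j^\circ+(1-\sum_iw_i^\circ)/m$. This leaves the inner product with $x$ unchanged. It adds at most $1/m\le n/(ms)$ to each entry, and at most $V_n\le V$ to the second moment.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sizes}]
The bounds $2q\le m$ and $qw_j\le1$ are clear if $q=1$, and otherwise follow from $q\le ms/(8n)$. Both terms defining $d$ are at least $2$. Since $q\ge ms/(16n)$ and $n-k+1>n/2$, we have $d\ge s/4$, so $d-1\ge s/8$. As $\log8\le\frac32\log(1/\delta)$, it follows that $\ell_s\le\frac52\log\frac{d-1}\delta$.

Put $y=\E Y=dm/n$. Then $y\le4q+1\le5q$, so it remains to show that $\PP[Y\ge2q]\ge1/4$. If $d=\lceil4qn/m\rceil$, then $y\ge4q$, and Chebyshev's inequality gives $\PP[Y\le2q-1]\le y/(y/2+1)^2\le1/2$. Otherwise $4qn/m>d=n-k+1>n/2$. Then $q>m/8$, which forces $q=1$. In this case $\PP[Y\ge2]\ge\frac{d(d-1)}{n(n-1)}\ge\frac14$.
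\end{proof}

\end{document}
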